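# How many replicates does divergence-based model selection need? A sharp gap between BHHJ divergence and its generalizations for count data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kurata (2022) formed BIC-type criteria by averaging a divergence over groups of observations, and stated their selection consistency when each group holds a fixed share of the $n$ observations. We determine how far this condition can be weakened for uncontaminated counts from regular light-tailed models. The BHHJ criterion is consistent for all group sizes. For every other JHHB criterion, including the gamma criterion, the worst-case critical group size is of order $\sqrt{n/\log n}$. Our main result is a gap in the C divergence family. For every member with power $\alpha\ge0$ that is not a multiple of BHHJ divergence, and every $0<\tau<1/(2+2\alpha)$, the criterion is inconsistent along a regular sequence of models whose groups all have at least $n^\tau$ observations. This bound is sharp. For smooth generators with regular growth, we obtain the exact critical exponent as the maximum of three explicit terms, and show that a fixed Poisson model is a worst case.

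**KEYWORDS** Model selection; BHHJ divergence; JHHB divergence; C divergence; consistency; lower bound

## 1. Introduction

A common way to protect BIC (Schwarz 1978) against outliers is to replace the log-likelihood by a robust divergence. Kurata and Hamada (2020) did so with the BHHJ, or density power, divergence of Basu et al. (1998). Their criterion remains consistent: it selects the smallest correct model with probability tending to one.

Kurata (2022) extended the construction to two larger families. One is the JHHB family (Jones et al. 2001), which contains gamma divergence (Fujisawa and Eguchi 2008). The other is the C divergence family (Vonta, Mattheou, and Karagrigoriou 2012; Maji et al. 2019). His criteria average a divergence over $K$ groups. His statement of consistency and his first two robustness theorems use condition (A6), under which $K$ is fixed and every group has size proportional to $n$. His third theorem studies robustness at the opposite extreme $K=n$. Largely by comparing sufficient conditions, he concludes that BHHJ divergence is preferable.

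We ask how much of (A6) is necessary for consistency. Let $\tau^*$ be the critical exponent above which groups of size $n^\tau$ always suffice. For regular count models without contamination, we prove that $\tau^*=0$ for BHHJ divergence, $\tau^*=1/2$ for all other JHHB divergences, and

$$\tau^*\ge \frac1{2(1+\alpha)}$$

for all other C divergences with power $\alpha$, multiples of BHHJ divergence excepted. Equality holds for explicit generators. Thus BHHJ divergence is isolated in both families: any change to the shape of its generator creates a need for polynomially many replicates.

The accumulation of small within-group biases goes back to Neyman and Scott (1948). Davis (1985) studied minimum logit chi-squared estimation with many design points, and a $\sqrt n$ limit on the number of groups is familiar from averaged estimators (Zhang, Duchi, and Wainwright 2013). Our JHHB result is an instance of that mechanism. For C divergences we use the residual adjustment function of Lindsay (1994). Its curvature governs the leading bias, so one might expect to reach arbitrarily small exponents by matching BHHJ divergence to high order. We show that this is impossible, because of cells whose expected count is of order one. The effect of empty cells in small samples was noted by Harris and Basu (1994).

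Jana and Basu (2019) characterized single-integral divergences that need no density estimate, but that algebraic characterization gives no group-size threshold. Other forms of gamma divergence for regression are compared by Kawashima and Fujisawa (2018); they differ from the group average studied here. Recent work treats breakdown for non-homogeneous data (Jana et al. 2025) and consistent robust criteria for volatility (Eguchi and Masuda 2026). To our knowledge, neither the gap nor the exact C divergence exponents have appeared before.

Section 2 recalls the divergences, and Section 3 defines the criteria and conditions. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Divergence measures

Let $g$ and $f$ be probability functions on the non-negative integers, with $g$ vanishing outside the support of $f$.

### 2.1. BHHJ and JHHB divergence families

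For $\alpha>0$, put $h(x)=x^\varphi/\varphi$ if $\varphi>0$ and $h(x)=\log x$ if $\varphi=0$. JHHB divergence is

$$D(g;f)=h\Big(\sum f^{1+\alpha}\Big)-\frac{1+\alpha}{\alpha}h\Big(\sum f^\alpha g\Big)+\frac1\alpha h\Big(\sum g^{1+\alpha}\Big).$$

The choices $\varphi=1$ and $\varphi=0$ give BHHJ and gamma divergence.

### 2.2. C divergence family

A *generator* is a continuous, strictly convex function $\Phi$ on $[0,\infty)$ that is $C^3$ on $(0,\infty)$, satisfies $\Phi(1)=\Phi'(1)=0<\Phi''(1)$, and has $t^2\Phi''(t)$ bounded on $(0,1]$. For $\alpha\ge0$, the C divergence is

$$D(g;f)=\sum f^{1+\alpha}\,\Phi(g/f).$$

Every function $N$ in Kurata's class gives a generator $\Phi(t)=N(t-1)$. The case $\alpha=0$ gives $f$-divergences.

We say that $\Phi$ is of *BHHJ type* if $\Phi''(t)$ is a constant multiple of $t^{\alpha-1}$. Then $D$ is a multiple of BHHJ divergence, or of Kullback–Leibler (KL) divergence when $\alpha=0$.

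Define the residual adjustment function and its nonlinear part by

$$A(t)=t\Phi'(t)-(1+\alpha)\Phi(t),\qquad R(t)=A(t)-\Phi''(1)(t-1).$$

Convexity gives $t\Phi'(t)\to0$ as $t\downarrow0$, so both are continuous on $[0,\infty)$. Direct differentiation shows that

$$R(1)=R'(1)=0,\qquad R''(t)=t^\alpha\{t^{1-\alpha}\Phi''(t)\}'. \tag{1}$$

Hence $R\equiv0$ exactly when $\Phi$ is of BHHJ type.

## 3. Model selection criteria based on divergence measures

There are $K$ independent groups. Group $k$ has $n_k$ independent observations from $f_k(\cdot\mid\theta_0)$, with relative frequencies $\hat g_k$. Put

$$n=\sum_k n_k,\qquad w_k=n_k/n,\qquad m=\min_k n_k.$$

The parameter space $\Theta$ is a compact convex subset of a Euclidean space, with $\theta_0$ in its interior. The candidates are finitely many closed sets $\Theta_i\subset\Theta$, with $d_i$ parameters. Up to terms common to all candidates, Kurata's criterion is

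$$\mathrm{DBBC}_i=2n\min_{\theta\in\Theta_i}\bar H(\theta)+d_i\log n,\qquad
\bar H(\theta)=\sum_k w_kD\{\hat g_k;f_k(\cdot\mid\theta)\}.$$

We let $n\to\infty$ along any sequence. The groups and the functions $f_k$ may depend on $n$, while $\Theta$, $\theta_0$ and the candidates are fixed. Such a problem is *regular* if the following conditions hold with constants $c,C>0$ independent of $n$, $k$, $y$ and $\theta$.

**(C1)** The support of $f_k$ does not depend on $\theta$, and $f_k(y\mid\theta)\le Ce^{-y/C}$. On the support, $\log f_k$ is $C^3$ in $\theta$, with derivatives of orders one to three bounded by $C(1+y)^C$.

**(C2)** Both
$$\sum_k w_k\sum_y\{f_k(y\mid\theta)-f_k(y\mid\theta_0)\}^2
\quad\text{and}\quad
L(\theta)=\sum_k w_kD\{f_k(\cdot\mid\theta_0);f_k(\cdot\mid\theta)\}$$
are at least $c|\theta-\theta_0|^2$.

**(C3)** Among the candidates containing $\theta_0$, exactly one has the fewest parameters. We call it the *adequate model*.

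The *replication exponent* $\tau^*(D)$ is the infimum of those $\tau\in(0,1]$ for which DBBC is consistent in every regular problem with $m\ge n^\tau$. We set $\tau^*(D)=1$ if there is no such $\tau$.

Our basic example is the *Poisson problem*. All groups have size $m$ and model $\mathrm{Po}(\mu)$, the true mean is $\mu_0$, and the candidates are $\{\mu_0\}$ and $[\mu_0/2,2\mu_0]$.

## 4. Group sizes needed for consistent selection

### 4.1. JHHB divergence family

**Theorem 1.**

*(i) Criteria of BHHJ type are consistent in every regular problem, whatever the group sizes.*

*(ii) A JHHB criterion with $\alpha>0$ and $\varphi\ne1$ is consistent in every regular problem with $m/\sqrt{n/\log n}\to\infty$.*

*(iii) Fix $\alpha>0$ and $\varphi\ne1$. For every $\mu_0$ outside a discrete subset of $(0,\infty)$, the Poisson problem has a threshold $a^*\in(0,\infty)$. If $K/\sqrt{n\log n}\to a\in(0,\infty)$, the probability of selecting the adequate model tends to one for $a<a^*$ and to zero for $a>a^*$. It also tends to zero when $K=n$.*

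*In particular, $\tau^*=1/2$ for every JHHB divergence with $\varphi\ne1$.*

Part (i) is essentially known (Ghosh and Basu 2013; Kurata and Hamada 2020) and is included for comparison. The constant $a^*$ is given in Appendix A.2. Part (iii) shows that the JHHB criteria with $\varphi\notin\{0,1\}$, although robust at $K=n$ in the sense of Kurata's Theorem 3, can be inconsistent there on clean data.

### 4.2. A lower bound for the whole C divergence family

**Theorem 2.** *Let $\alpha\ge0$, and let $\Phi$ be any generator not of BHHJ type. For every $0<\tau<1/(2+2\alpha)$, there is a regular problem with three outcomes and equal group sizes $m\ge n^\tau$ in which DBBC overfits with probability at least $e^{-1}-o(1)$. Consequently,*

$$\tau^*(D)\ge\frac1{2(1+\alpha)}.$$

No growth condition or extra smoothness is imposed on $\Phi$. The cell probabilities in the construction may depend on $n$. For the generators considered next, a fixed model suffices.

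### 4.3. Exact exponents

We use two further conditions.

**(G1)** $\Phi$ is $C^\infty$ near $1$. Put $s=\lceil j/2\rceil$, where $j\ge2$ is the order of the first nonzero derivative of $R$ at $1$. Put $s=\infty$ if all derivatives vanish.

**(G2)** As $t\to\infty$, either $t^2\Phi''(t)=O(t^{3/2+\alpha})$, in which case we put $\lambda=\alpha+1/2$, or $t^2\Phi''(t)/t^{1+\lambda}$ has a finite positive limit for some $\lambda>\alpha+1/2$.

**Theorem 3.** *Let $\alpha\ge0$. If $\Phi$ satisfies (G1) and (G2) and is not of BHHJ type, then*

$$\tau^*(D)=\max\left\{\frac1{2s},\ \frac1{2(1+\alpha)},\ 1-\frac{1+2\alpha}{2\lambda}\right\}. \tag{2}$$

*For every $\mu_0$ outside a discrete set and every $0<\tau<\tau^*(D)$, DBBC is inconsistent in the Poisson problem along some sequence of designs with $m\ge n^\tau$.*

The three terms come from different cells. The first comes from cells with large expected counts, and can be reduced by flattening $R$ at $1$. The third comes from the most extreme observation, and can be reduced by slowing the growth of $\Phi$. The middle term comes from cells with expected count of order one in each group. Only a generator of BHHJ type removes it.

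## 5. Examples

Table 1 follows from Theorems 1 and 3 and Equation (1). Generalized power (GP) divergence has $\Phi''(t)=t^{\nu-1}$, where we take $\nu>-1$. It has $R''(1)=\nu-\alpha$, so $s=1$ unless $\nu=\alpha$. The last two rows have $s=2$ and $s=i+1$, respectively.

**Table 1.** Replication exponents.

| Divergence or generator | $\tau^*$ |
|---|---|
| BHHJ, KL, and GP with $\nu=\alpha$ | $0$ |
| JHHB with $\varphi\ne1$, including gamma | $1/2$ |
| GP with $-1<\nu\le1+2\alpha$, $\nu\ne\alpha$ | $1/2$ |
| GP with $\nu>1+2\alpha$ | $1-(1+2\alpha)/(2\nu)$ |
| $\Phi''(t)=e^{-(1-\alpha)(t-1)}$, $0\le\alpha<1$ | $1/(2+2\alpha)$ |
| $\Phi''(t)=t^{\alpha-1}e^{-(t-1)^{2i}}$, integer $i\ge\max(\alpha,1)$ | $1/(2+2\alpha)$ |

The last row shows that Theorem 2 is sharp for every $\alpha\ge0$. At $\alpha=1/2$, the exponential generator lowers the exponent from $1/2$ to $1/3$, and only BHHJ type does better. At $\alpha=0$, no generator other than a multiple of the KL generator has exponent below $1/2$.

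Kurata's experiments use GP divergence with $\nu=1.25$ and $\alpha\in\{0.5,1.25\}$. The first choice has exponent $1/2$. The second is exactly BHHJ divergence divided by $2.25$, and has exponent zero.

The identical groups in the Poisson problem could of course be pooled, but the failure does not depend on their being identical. For each $n$, both the criterion and the law of the data are continuous in known exposures $e_k$ in the model $\mathrm{Po}(e_k\mu)$. Distinct exposures sufficiently close to one therefore give the same failure.

## 6. Conclusion

For regular count models, condition (A6) can be dropped completely from the consistency statement only for criteria of BHHJ type. This makes Kurata's preference for BHHJ divergence a uniqueness theorem within both families, with a sharp polynomial gap. In the counterexamples for Theorems 2 and 3, the larger model gains a positive power of $n$. Replacing $\log n$ by another penalty of size $n^{o(1)}$ therefore does not help.

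We have not treated C divergences computed from kernel density estimates, nor the logarithmic factors at the boundary $\tau=\tau^*$ in Theorem 3.

## Appendix. Proofs

Constants $c,C$ may change between occurrences. We write "whp" for "with probability tending to one", and $\tilde O$ hides powers of $\log n$.

### A.1. Preliminaries

Write

$$u=\nabla_\theta\log f_k,\qquad U=\nabla\bar H(\theta_0),\qquad \Delta=\bar H(\theta_0)-\min_\Theta\bar H.$$

Say that $\bar H$ *separates* if, for every $\delta>0$, there is $c>0$ such that $\inf_{|\theta-\theta_0|\ge\delta}\bar H(\theta)\ge\bar H(\theta_0)+c$ whp.

Separation and $n\Delta=o_P(\log n)$ imply consistency. Indeed, a candidate omitting $\theta_0$ loses by order $n$, and any other inadequate candidate loses by at least $\log n-2n\Delta$. In our two-candidate examples, overfitting occurs when $2n\Delta>\log n$.

Call a cell $(k,y)$ *large* if $f_k(y\mid\theta_0)\ge\delta_0$. For small fixed $\delta_0$, the first inequality in (C2) remains true, with $c/2$, when restricted to large cells. To see this, use (C1) to discard all $y$ above a large fixed bound. On the remaining cells, $f_k(y\mid\theta)/f_k(y\mid\theta_0)$ is bounded above and below, and differs from one by $O(|\theta-\theta_0|)$.

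On large cells $f_k(y\mid\theta)\ge c$ for all $\theta$, and $\Phi(t)\ge c(t-1)^2$ on bounded sets. Thus every C divergence satisfies

$$D\{g;f_k(\cdot\mid\theta)\}\ge c\sum_{y\ \mathrm{large}}\{g(y)-f_k(y\mid\theta)\}^2. \tag{3}$$

In particular, for C divergences the second inequality in (C2) follows from the first.

For Poisson probabilities $p_y$, put $M_\beta(\mu)=\sum_y p_y^\beta$, $\beta>0$. This function is real analytic on $(0,\infty)$, and

$$M_\beta'=\beta\sum_y u(y)p_y^\beta,\qquad M_\beta(0+)=1,\qquad M_\beta(\mu)\asymp\mu^{(1-\beta)/2}\quad(\mu\to\infty), \tag{4}$$

where $u(y)=y/\mu-1$. The last relation follows from Stirling's formula.

The Poisson problem satisfies (C1), and the cell $y=0$ gives the first inequality in (C2). For JHHB divergence, $L$ is positive away from $\mu_0$, and

$$J:=L''(\mu_0)=(1+\alpha)M_{1+\alpha}^{\varphi}\{\operatorname{Var}_*u+\varphi(E_*u)^2\}>0,$$

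where $*$ refers to the law proportional to $p_y^{1+\alpha}$. Hence the problem is regular for both families.

### A.2. Proof of Theorem 1

**(i)** Up to a term free of $\theta$, $\bar H$ is an average of $n$ independent functions whose first three derivatives are bounded by $C(1+Y)^C$. Chebyshev's inequality on a finite net shows that

$$\bar H-\bar H(\theta_0)-L\ \text{ and its first two derivatives are uniformly }o_P(1). \tag{5}$$

The function $L$ has bounded third derivatives, and (C2) gives $J=\nabla^2L(\theta_0)\succeq cI$. So (5) implies separation and, by Taylor's formula,

$$2\Delta=\{1+o_P(1)\}\,U^\top J^{-1}U. \tag{6}$$

Since $EU=0$ and $E|U|^2=O(1/n)$, we have $n\Delta=O_P(1)$.

**(ii)** Let $W=f_k(Y\mid\theta)^\alpha$, let $\bar W_k$ be its average in group $k$, and put $x_k=E\bar W_k$. By (C1), $W$ and its first three derivatives are bounded, while $x_k$ and $\sum_y f_k^{1+\alpha}$ are bounded below by some $c_0>0$.

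Suppose $m\ge n^{1/3}$. Hoeffding's inequality on an $n^{-1}$-net shows that $\bar W_k-x_k$ and its first two derivatives are $o_P(1)$, uniformly in $k$ and $\theta$. Hence (5) and (6) hold again. We may also modify $h$ below $c_0/2$ so that it has bounded derivatives.

Each population divergence has zero gradient at $\theta_0$, so

$$U=-\frac{1+\alpha}{\alpha}\sum_k w_k\{h'(\bar W_k)\nabla\bar W_k-h'(x_k)\nabla x_k\}.$$

Expand in $(\bar W_k-x_k,\nabla\bar W_k-\nabla x_k)$, whose $r$th absolute moment is $O(n_k^{-r/2})$. The linear terms sum to $O_P(n^{-1/2})$. The quadratic terms have total variance $O(K/n^2)$. The remainder is $O_P(Km^{-1/2}/n)$. Therefore

$$U=-\frac1n\sum_k b_k+O_P(n^{-1/2})+o_P(K/n), \tag{7}$$

with bounded vectors

$$b_k=\frac{1+\alpha}{\alpha}\Big\{h''(x_k)\operatorname{Cov}(W,\nabla W)+\tfrac12h'''(x_k)\operatorname{Var}(W)\nabla x_k\Big\}.$$

Under the assumption of (ii), $K\le n/m=o(\sqrt{n\log n})$. Thus $n\Delta=o_P(\log n)$.

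**(iii)** Put $M=M_{1+\alpha}$ and $Q=M_{1+2\alpha}$. By (4), every $b_k$ equals

$$b=(\varphi-1)M^{\varphi-3}\left[\frac{1+\alpha}{1+2\alpha}MQ'-\frac{(2-\varphi)Q+\varphi M^2}{2}M'\right].$$

Equations (6) and (7) give $2n\Delta/\log n\to a^2b^2/J$ in probability. The threshold is therefore $a^*=\sqrt J/|b|$, provided $b\ne0$.

The square bracket is a positive multiple of the derivative of $(Q-\kappa M^2)M^{-\rho}$, where

$$\rho=\frac{(1+2\alpha)(2-\varphi)}{2+2\alpha}<2,\qquad \kappa=\frac{\varphi(1+2\alpha)}{2+\varphi(1+2\alpha)}<1.$$

By (4), this function tends to $1-\kappa$ as $\mu\to0$ and to zero as $\mu\to\infty$. It is analytic and nonconstant, so the zeros of $b$ are discrete.

Finally, let $K=n$. For $\varphi>0$, $EU$ is the derivative at $\mu_0$ of

$$\frac{M^\varphi}{\varphi}-\frac{1+\alpha}{1+\varphi\alpha}M_{1+\varphi\alpha}.$$

Its limits at zero and infinity are $(1-\varphi)/\{\varphi(1+\varphi\alpha)\}\ne0$ and $0$. For $\varphi=0$, $EU$ is the derivative of the nonconstant function $\log M$. In either case $EU\ne0$ outside a discrete set. The law of large numbers at a suitable fixed $\mu$ near $\mu_0$ then gives $\Delta\ge c$ whp. ∎

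### A.3. Two lemmas

Let $Z_x\sim\mathrm{Po}(x)$.

**Lemma 1.** *Let $S\sim\mathrm{Bin}(l,p)$, $x=lp$ and $T=S/x$.*

*(a) For $r\ge1$, $E|T-1|^r$ is at most $C_rx^{-r/2}$ if $x\ge1$, and at most $C_rx^{1-r}$ if $x\le1$.*

*(b) If $l\to\infty$, $x\to x_0>0$ and $z_l\to x_0$, then $EF(S/z_l)\to EF(Z_{x_0}/x_0)$ for every continuous $F$ of polynomial growth.*

*(c) Suppose (G1) holds and $R$ has polynomial growth. If $s<\infty$, there is a nonzero polynomial $P$ with $P(1)=0$ such that, uniformly for $x\ge1$,*

$$ER(T)=x^{-s}P(p)+O(x^{-s-1/2}).$$

*If $s=\infty$, then $ER(T)=O(x^{-a})$ for $x\ge1$ and every $a>0$.*

*Proof.* The moment $E(S-x)^j$ is a sum, over partitions of $j$ objects into blocks of size at least two, of products of cumulants. Every cumulant is $O(x)$. The second and third are $x(1-p)$ and $x(1-p)(1-2p)$.

For $x\ge1$ this proves (a) for even $r$, and Lyapunov's inequality gives the other values. For $x\le1$, use $ES^r\le C_rx$. Part (b) follows from the Poisson limit and the boundedness of all moments.

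For (c), let $r_j$ be the Taylor coefficients of $R$ at $1$. For some $q\ge2s+1$ and all $t\ge0$,

$$R(t)=r_{2s-1}(t-1)^{2s-1}+r_{2s}(t-1)^{2s}+O(|t-1|^{2s+1}+|t-1|^q).$$

The leading partitions consist of $s$ pairs for the even moment, and of one triple and $s-2$ pairs for the odd moment. Hence

$$P(p)=(1-p)^{s-1}\{a_1(1-2p)+a_2(1-p)\},$$

where $a_1,a_2$ are positive multiples of $r_{2s-1},r_{2s}$. They are not both zero, and $a_1=0$ if $s=1$. Thus $P\ne0$ and $P(1)=0$. For $s=\infty$, use a Taylor remainder of arbitrary order. ∎

When $R$ has polynomial growth, define

$$\Psi(x)=x^{1+\alpha}ER(Z_x/x).$$

This is the rescaled bias of a cell with expected count $x$. The next lemma shows that it cannot vanish identically unless $\Phi$ is of BHHJ type.

**Lemma 2.** *Suppose $R$ has polynomial growth and $\Psi(x)=c_1x$ for all $x>0$. Then $R$ is real analytic on $(0,\infty)$. If $c_1=0$, then $R\equiv0$.*

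*Proof.* Put $R_1(t)=R(t)-R(0)(1-t)$. Then $R_1(0)=0$, and $R_1$ gives the same $\Psi$. With $G(x)=x^{1+\alpha}R_1(1/x)$, the assumption becomes

$$G=c_1e^x-\mathcal TG,\qquad (\mathcal TG)(x)=\sum_{j\ge2}\frac{j^{1+\alpha}x^{j-1}}{j!}G(x/j). \tag{8}$$

Choose $q\ge0$ with $G(x)=O(x^{-q})$ near zero. Then choose $r>0$ so small that $\sum_{j\ge2}j^{1+\alpha+q}r^{j-1}/j!<1$.

The operator $\mathcal T$ is a contraction on bounded holomorphic functions on $|x|<r$. So (8) has a solution $G_0$ there, and $G_0=0$ if $c_1=0$. The right side of (8) uses only arguments of modulus at most $|x|/2$. Repeatedly doubling the radius extends $G_0$ to an entire solution.

The operator is also a contraction for the norm $\sup_{0<x<r}x^q|G(x)|$. Hence $G=G_0$ on $(0,r)$, and by doubling on $(0,\infty)$. This proves analyticity. If $c_1=0$, then $R(t)=R(0)(1-t)$, and $R'(1)=0$ forces $R\equiv0$. ∎

### A.4. Proof of Theorem 2

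Take $\Theta=[-1/2,1/2]$, $\theta_0=0$, and candidates $\{0\}$ and $\Theta$. Each group has size $m$ and cell probabilities

$$f_0=1-p-p',\qquad f_1=p+p\theta,\qquad f_2=p'-p\theta,\qquad 0<p\le p'\le\tfrac14.$$

Half of the groups are *balanced*, with $p=p'=1/4$. The other half are *test groups*, with $p,p'$ chosen below. Condition (C1) holds uniformly, and the balanced groups give (C2). The divergence $H_k$ of a group satisfies

$$H_k'(\theta)=-p\{f_1^\alpha A(\hat g_k(1)/f_1)-f_2^\alpha A(\hat g_k(2)/f_2)\}. \tag{9}$$

If $p,p'$ are fixed, all ratios are bounded, so $|H_k''|\le C$ and $\operatorname{Var}H_k'(0)\le C/m$. In balanced groups, $EH_k'(0)=0$ by symmetry.

**Case 1: $\Phi(t)=O(t^{4+2\alpha})$.** Since $0\le t\Phi'(t)\le\Phi(2t)$ for $t\ge1$, both $A$ and $R$ have polynomial growth. Let $m\to\infty$ and $K=2\lfloor m^{1/\tau-1}/2\rfloor$. Then $m\ge n^\tau$ and $m\sim n^\tau$.

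Suppose first that $\Psi(x)/x$ is not constant. Choose $x<x'$ at which it differs, and put $p=x/m$, $p'=x'/m$ and $\beta=1+\alpha$. Apply Lemma 1(b) to (9). Uniformly over any shrinking neighborhood of $\theta=0$, the variable $m^\beta H_k'(\theta)$ in a test group has bounded second moment, and its mean tends to

$$b=-x\{\Psi(x)/x-\Psi(x')/x'\}\ne0.$$

Suppose instead that $\Psi(x)=c_1x$. Since $R\not\equiv0$, Lemma 2 gives $c_1\ne0$, condition (G1), and $s<\infty$. Lemma 1(b,c) gives

$$c_1x^{-\alpha}=ER(Z_x/x)=O(x^{-s})\qquad(x\to\infty),$$

so $s\le\alpha$. The analytic function $p^{\alpha-s}P(p)$ vanishes at $1$ but not identically, so it is nonconstant on $(0,1/4]$. Fix $p<p'$ at which it differs, and put $\beta=s$. By (9) and Lemma 1(c), $m^\beta EH_k'(0)\to b$ for some $b\ne0$ in the test groups.

In both situations $\beta\le1+\alpha$, so $n^{-1/2}=o(m^{-\beta})$. Put $\theta_n=-\delta b\,m^{-\beta}$. For groups with fixed probabilities, use Taylor's formula and the bounds following (9). For test groups with $p=x/m$, integrate (9) from $0$ to $\theta_n$ and apply Chebyshev's inequality, noting that $K\to\infty$. We obtain

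$$\bar H(\theta_n)-\bar H(0)\le-\delta b^2m^{-2\beta}\{\tfrac12-C\delta+o_P(1)\}.$$

For small fixed $\delta$, this gives $n\Delta\ge cn^{1-2\beta\tau}$ whp. The exponent is positive, so DBBC overfits whp.

**Case 2: $\Phi(t)/t^{4+2\alpha}$ is unbounded on $[1,\infty)$.** Let $t\to\infty$ through points at which this ratio is at least one and equals its maximum over $[1,t]$. Put

$$m=K=2\lceil t\rceil,\qquad p=1/(mt),\qquad p'=1/4.$$

Then $m=\sqrt n\ge n^\tau$. With probability tending to $e^{-1}$, outcome $1$ occurs exactly once in all the test groups together.

On this event, move $\theta$ from $0$ to $1/2$. The term $p^{1+\alpha}\Phi(t)$ of the occupied rare cell becomes

$$(3p/2)^{1+\alpha}\Phi(2t/3)\le(2/3)^{3+\alpha}p^{1+\alpha}\Phi(t).$$

Its contribution to $n\bar H$ falls by at least $cmp^{1+\alpha}t^{4+2\alpha}\asymp n^{3/2}$. Every other cell has a bounded ratio, so those cells change $n\bar H$ by $O(n)$ in total. Thus $n\Delta\ge cn^{3/2}$ on this event, and DBBC overfits. ∎

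### A.5. Proof of Theorem 3

Put $\beta=\min(s,1+\alpha)$ and $\tau_3=1-(1+2\alpha)/(2\lambda)\ge0$. The right side of (2) is $\max\{1/(2\beta),\tau_3\}$. Throughout, $m\ge n^\tau$ with $\tau>0$.

Let $B(t)=tA'(t)-(1+\alpha)A(t)$, reading $tA'(t)$ as zero at $t=0$. With $f=f_k(y\mid\theta)$ and $t=\hat g_k(y)/f$,

$$\nabla\bar H=-\sum_{k,y}w_kf^{1+\alpha}A(t)u,\qquad
\nabla^2\bar H=\sum_{k,y}w_kf^{1+\alpha}\{B(t)uu^\top-A(t)\nabla u\}. \tag{10}$$

We have $B(1)=\Phi''(1)$, and (G2) gives

$$\Phi(t)+|A(t)|+|R(t)|+|B(t)-B(1)|\le C\omega(t),\qquad \omega(t)=|t-1|+|t-1|^{1+\lambda}. \tag{11}$$

For a cell $(k,y)$, write $p=f_k(y\mid\theta_0)$, $x=n_kp$ and $T=\hat g_k(y)/p$. Call it *retained* if $p\ge n^{-1-\eta}$, where $\eta>0$ is sufficiently small. By (C1), retained cells have $y=O(\log n)$. The other cells have total probability $\tilde O(n^{-1-\eta})$ in each group, so whp they are all empty.

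A power of $p$ is maximized at an endpoint of $[n^{-1-\eta},1/n_k]$. Hence retained cells with $x<1$ satisfy

$$p^{1+\alpha}x^{-\lambda}\le m^{-1-\alpha}+n^{\lambda(1-\tau)-1-\alpha+C\eta}, \tag{12}$$

$$n_kp^{2+2\alpha}x^{-1-2\lambda}\le m^{-1-2\alpha}+n^{2\lambda(1-\tau)-1-2\alpha+C\eta}. \tag{13}$$

**Step 1: localization.** We show that if $\lambda(1-\tau)<1+\alpha$, then $\bar H$ separates and

$$c|U|^2\le\Delta\le C|U|^2\quad\text{whp}. \tag{14}$$

Let $V=\sum_{\mathrm{retained}}w_kp^{1+\alpha}\omega(T)$. By Lemma 1(a), $p^{1+\alpha}E\omega(T)$ is $O(m^{-1/2})$ if $x\ge1$, and $O(p^{1+\alpha}x^{-\lambda})$ otherwise. By (12) and Markov's inequality, $V\le n^{-\epsilon}$ whp for some $\epsilon\in(0,1)$.

Equation (11) now gives $\bar H(\theta_0)\le Cn^{-\epsilon}$. On large cells, $(\hat g_k(y)-p)^2\le Cp^{1+\alpha}\omega(T)$. Thus (3) and (C2) give

$$\bar H(\theta)\ge c|\theta-\theta_0|^2-Cn^{-\epsilon}.$$

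This proves separation and places every minimizer in the ball $\mathcal B=\{|\theta-\theta_0|\le n^{-\epsilon/3}\}$.

On $\mathcal B$, we have $f/p=1+O(n^{-\epsilon/4})$ for $y\le(\log n)^2$. Together with the tail bound in (C1), this shows that the cells not retained contribute $O(1/n)$ to both derivatives in (10). On retained cells, $\omega(t)\le C\{\omega(T)+n^{-\epsilon/4}\}$. Consequently, whp and uniformly on $\mathcal B$,

$$\nabla^2\bar H(\theta)=\Phi''(1)\sum_{k,y}w_kp^{1+\alpha}uu^\top\big|_{\theta_0}+o(1).$$

The eigenvalues of the leading matrix are bounded above by (C1). They are bounded below by letting $\theta\to\theta_0$ in the large-cell form of (C2).

Taylor's formula at a minimizer gives the upper bound in (14). Since $|U|=\tilde O(n^{-\epsilon})$ whp, the point $\theta_0-U/C$ lies in $\mathcal B$. Taylor's formula at this point gives the lower bound.

**Step 2: the gradient and sufficiency.** Assume $\tau>\tau_3$, that is, $\lambda(1-\tau)<\alpha+1/2$. In the retained part of $U$, split $A(T)=\Phi''(1)(T-1)+R(T)$. The linear part is an average of $n$ centered independent variables with bounded variances, so it is $O_P(n^{-1/2})$.

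By (1) and Lemma 1(a), $ER(T)^2$ is $O(x^{-2})$ for $x\ge1$ and $O(x^{-1-2\lambda})$ for $x<1$. Groups are independent and each has $O(\log n)$ retained cells. Using (13), the variance of each coordinate of the nonlinear part is therefore

$$\tilde O\Big(\frac1n\sum_k w_k\max_{y\ \mathrm{retained}}n_kp^{2+2\alpha}ER(T)^2\Big)=o(1/n).$$

It follows that

$$U=-b_n+O_P(n^{-1/2}),\qquad b_n=\sum_{\mathrm{retained}}w_kp^{1+\alpha}u\,ER(T). \tag{15}$$

For $x\ge1$, Lemma 1(c) gives $p^{1+\alpha}|ER(T)|\le Cp^{1+\alpha}x^{-\beta}\le Cm^{-\beta}$. By (12), cells with $x<1$ contribute $\tilde O(m^{-1-\alpha})+o(n^{-1/2})$ to $b_n$.

If also $\tau>1/(2\beta)$, then $U=O_P(n^{-1/2})$. By (14), $n\Delta=O_P(1)$, and DBBC is consistent.

**Step 3: necessity when $\tau_3<1/(2\beta)$.** It suffices to treat $\tau\in(\tau_3,1/(2\beta))$, since a design with $m\ge n^\tau$ also qualifies for all smaller exponents. In the Poisson problem, take $K=\lfloor m^{1/\tau-1}\rfloor$. We show that $|b_n|\ge cm^{-\beta}$ along a sequence. Then (14) and (15) give $n\Delta\ge cn^{1-2\beta\tau}$ whp, which proves inconsistency.

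*Suppose $s<1+\alpha$.* Cells with $x<1$ contribute $o(m^{-s})$. Lemma 1(c) and dominated convergence give

$$m^sb_n\to F(\mu_0),\qquad F(\mu)=\sum_y u(y)p_y^{1+\alpha-s}P(p_y).$$

Write $P(p)=\sum_i c_ip^i$ and $\beta_i=1+\alpha-s+i$. Then $F$ is the derivative of $\sum_i c_iM_{\beta_i}/\beta_i$.

If $F\equiv0$, the distinct growth orders in (4) force $c_i=0$ whenever $\beta_i\ne1$. Then $P$ is a monomial, contradicting $P\ne0$ and $P(1)=0$. Thus the analytic function $F$ has only discrete zeros, and the claim holds for all other $\mu_0$.

*Suppose $s\ge1+\alpha$.* The inequality $\tau_3<1/(2+2\alpha)$ means $\lambda<1+\alpha$. By Lemma 2, choose $\xi>0$ with $\Psi(\xi)\ne0$. Let $j\to\infty$, and put $m=\lceil \xi/p_j\rceil$ and $x_y=mp_y$. Then

$$m^{1+\alpha}b_n=\sum_{y\ \mathrm{retained}}u(y)x_y^{1+\alpha}ER(T_y).$$

By Lemma 1(b), the term $y=j$ is $(j/\mu_0)\{\Psi(\xi)+o(1)\}$. Since $x_{j+i}\le x_j(\mu_0/j)^i$, the terms with $y>j$ total at most

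$$C\sum_{i\ge1}(j+i)(\mu_0/j)^{i(1+\alpha-\lambda)}=o(j)$$

in absolute value.

The identity $x_{y-1}/x_y=y/\mu_0$ shows that $\sum_{y<j}x_y^{-\delta}\to0$ for every $\delta>0$. By Lemma 1(c), the terms with $y<j$ therefore total $o(j)$ if $s>1+\alpha$. If $s=1+\alpha$, they total

$$\sum_{y<j}u(y)P(p_y)+o(j).$$

The displayed sum is $O(1)$ if $P(0)=0$, and is asymptotic to $P(0)j^2/(2\mu_0)$ otherwise. In every case $m^{1+\alpha}|b_n|\to\infty$, as required.

**Step 4: necessity when $\tau_3\ge1/(2\beta)$.** Now $\lambda>\alpha+1/2$, and integrating (G2) gives $A(t)\sim ct^{1+\lambda}$ with $c>0$. It suffices to treat $\tau>0$ just below $\tau_3$, so that

$$\alpha+\tfrac12<\lambda(1-\tau)<1+\alpha.$$

In the Poisson problem let $j\to\infty$, $m=\lceil p_j^{-\tau}\rceil$ and $K=\lfloor1/(mp_j)\rfloor$. Then $np_j\to1$, $m\ge n^\tau$ and $K\sim n^{1-\tau}$.

Let $E_0$ and $E_1$ be the events that the value $j$ occurs zero times and exactly once. Both probabilities tend to $e^{-1}$. Draw a sample conditionally on $E_0$, and replace one uniformly chosen observation by $j$. The new sample has the conditional law given $E_1$.

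This replacement changes two terms of $U$ in (10). The removed value is bounded in probability, and its cell has $T\to1$ in probability. Its term therefore changes by $O_P(1/n)$. The term of cell $j$ changes in absolute value by

$$\frac{p_j^{1+\alpha}u(j)}K\left|A\Big(\frac1{mp_j}\Big)-A(0)\right|
\ge cn^{\lambda(1-\tau)-1-\alpha}\ge3n^{-1/2+\delta}$$

for some $\delta>0$ and all large $n$.

Whp, at least one of the two coupled samples thus has $|U|\ge n^{-1/2+\delta}$. Unconditionally, this inequality holds with probability at least $e^{-1}-o(1)$. Step 1 applies, so $n\Delta\ge cn^{2\delta}$ with probability at least $e^{-1}-o(1)$. Hence DBBC is inconsistent. ∎
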